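# A Sharp Sample Size Threshold for Ising Models with Latent Conditional Gaussian Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent conditional Gaussian variables add a low-rank term to the interaction matrix of a sparse Ising model on $d$ variables. Nussbaum and Giesen proved that the sparse graph and the number of latent variables can be recovered in high dimensions. We determine the sample size needed for the number of latent variables, including the leading constant. It is $d/\theta^2$, where $\theta$ is the signal-to-noise ratio of the weakest latent direction. With $(1+\varepsilon)$ times as many samples, an explicit estimator recovers the rank and all sufficiently strong edges, and it estimates both components at faster rates than in that work. With $(1-\varepsilon)$ times as many, and $\theta$ below a constant, no estimator is consistent. The number of latent variables may be a small constant fraction of $d$. In place of irrepresentability we assume bounded width and the absence of Lee–Yang zeros. This covers Dobrushin's regime, and ferromagnets in an external field at every fixed temperature.

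## 1 Introduction

Maximizing the entropy of $d$ binary variables under constraints on their first and second moments leads to the Ising model
$$p_{J,h}(x)=Z(J,h)^{-1}\exp\big(\tfrac12x^\top Jx+h^\top x\big),\qquad x\in\{-1,1\}^d,$$
where $J$ is symmetric with zero diagonal. Unobserved common causes can make $J$ dense even if few variables interact directly. Suppose that $x$ and a latent vector $y\in\mathbb R^l$ have the conditional Gaussian density
$$p(x,y)\propto\exp\big(\tfrac12x^\top S^\star x+h^{\star\top}x+y^\top Rx-\tfrac12\|y\|_2^2\big),$$
where $S^\star$ is sparse with zero diagonal and $R\in\mathbb R^{l\times d}$ has rank $l$. A general precision matrix for $y$ can be absorbed into $R$. Integrating out $y$ gives the Ising model with field $h^\star$ and couplings
$$J^\star=S^\star+L^\star-\operatorname{diag}(L^\star),\qquad L^\star=R^\top R. \tag{1}$$
From $n$ independent copies of $x$ we want to estimate $S^\star$ and $L^\star$ (*parametric consistency*), and to recover the signs of $S^\star$ and the rank $l$ (*algebraic consistency*).

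Nussbaum and Giesen (2019) achieve both with a likelihood that is regularized by the $\ell_1$-norm and the trace. Their Theorem 1 assumes an irrepresentability condition and treats several curvature quantities as fixed. It requires
$$n\gtrsim\frac{d\log d}{\xi^4}+\frac{d\log d}{\xi^6\sigma_{\min}^2}.$$
Here $\sigma_{\min}$ is the smallest non-zero eigenvalue of $L^\star$, and $\xi\le1$ is comparable to the coherence of $L^\star$. If a few latent variables act evenly on the observed ones, then $\xi\asymp d^{-1/2}$ and the second term is $d^4\log d/\sigma_{\min}^2$.

We show that the decisive quantity is the *signal strength*
$$\theta^\star=\text{smallest eigenvalue of }R\Sigma^\star R^\top,\qquad \Sigma^\star=\operatorname{Cov}(x),$$
with $\theta^\star=\infty$ if $l=0$. Since $y$ equals $Rx$ plus standard Gaussian noise, $\theta^\star$ is a signal-to-noise ratio. It is also the smallest non-zero eigenvalue of $\Sigma^\star L^\star$, and under our assumptions it is of order $\sigma_{\min}$. Recovery of $l$ has a sharp threshold at
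$$n=d/\theta^{\star2}.$$
This is the threshold for detecting a spike in a Gaussian covariance matrix whose background is known. To first order, neither the binary data nor the unknown graph costs any samples.

## 2 Related Work

*Graphical models.* Ravikumar et al. (2010) recover sparse Ising models under irrepresentability. Vuffray et al. (2016) and Klivans and Meka (2017) need only bounds on the strength of the interactions. These results control individual couplings and do not determine the rank of a dense component.

*Sparse + low-rank models.* The decomposition goes back to Chandrasekaran et al. (2011, 2012). Chen et al. (2016) analyze binary data with $d$ fixed. The closest work to ours is Nussbaum and Giesen (2019), extended to variables of mixed type in Nussbaum and Giesen (2020). For Gaussian data, Ren and Zhou (2012) obtain entrywise rates of order $\sqrt{\log d/n}$. Peng and Shen (2026) show that order $d/\sigma_{\min}^2$ Gaussian samples are necessary, while their guarantee of exact recovery needs $n$ quadratic in $d$.

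*Spiked models.* The eigenvalue transition for spiked covariances is due to Baik et al. (2005) and Baik and Silverstein (2006). Onatski et al. (2013) and Perry et al. (2018) prove matching limits for testing, and our converse adapts the second-moment method used in the latter paper. For Hopfield models, where $S^\star=0$, the transition was derived with methods of statistical mechanics by Cocco et al. (2011) and Barra et al. (2017). For vectors with dependent coordinates and $n\asymp d$, the spectral edge is studied by Chafaï and Tikhomirov (2018) and Ma et al. (2026).

*Placement of this work.* To our knowledge, no sharp threshold was known for sparse + low-rank Ising models. The main obstacle is that the inverse covariance of an Ising model is not its interaction matrix. The difference between the two has to be estimated with spectral error much smaller than $\sqrt{d/n}$, and Proposition 6 makes this possible.

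We borrow several techniques. Cumulant bounds are derived from zero-freeness as in Alimohammadi et al. (2021) and Chen et al. (2021). Our initial estimates combine the interaction screening of Vuffray et al. (2016) with a doubly robust odds ratio (Tchetgen Tchetgen et al., 2010). The alternating thresholding follows Netrapalli et al. (2014). The eigenvalue analysis is a martingale version of the barrier method of Batson et al. (2012), which Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018) developed for random vectors.

## 3 Parametric and Algebraic Consistency

We write $\|M\|$, $\|M\|_F$ and $\|M\|_\infty$ for the spectral, Frobenius and entrywise maximum norms. The factorization norm $\gamma_2(M)$ is the minimum, over all factorizations $M=AB^\top$, of the largest Euclidean row norm of $A$ times that of $B$. It satisfies $\|M\|_\infty\le\gamma_2(M)\le\|M\|$.

The covariance of $p_{J,h}$ is $\Sigma(J,h)$, and $m^\star=\mathbb Ex$. Sample averages are denoted by $\hat{\mathbb E}$. We put $\hat m=\hat{\mathbb E}x$ and $\hat\Sigma=\hat{\mathbb E}(x-\hat m)(x-\hat m)^\top$. Throughout,
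$$\lambda=\sqrt{(d+1)/n}.$$

### 3.1 From the compound matrix to a spiked covariance

Let $K^\star=\Sigma^{\star-1}+L^\star$. The matrix $K^\star\Sigma^\star=I+L^\star\Sigma^\star$ has $l$ eigenvalues of size at least $1+\theta^\star$, and its other eigenvalues equal one. If $K^\star$ were known, we could count the outlying eigenvalues of $K^\star\hat\Sigma$. By (1),
$$K^\star=(\Sigma^{\star-1}+J^\star)-D^\star,\qquad D^\star=S^\star-\operatorname{diag}(L^\star). \tag{2}$$
We will show that the bracket is insensitive to changes of $J^\star$ that are small in $\gamma_2$. An incoherent matrix $L^\star$ can be estimated much better in $\gamma_2$ than in spectral norm. Therefore $K^\star$ can be estimated more accurately than $\Sigma^\star$ itself.

### 3.2 Assumptions for individual recovery

**Regularity assumption.** Fix $w,r>0$. We call $(J,h)$ *regular* if
$$\max_i\Big(|h_i|+\sum_j|J_{ij}|\Big)\le w\qquad\text{and}\qquad Z(J,h+z)\ne0\ \text{ for all }z\in\mathbb C^d\text{ with }\|z\|_\infty<r.$$
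The first quantity is the *width* of the model. The second condition excludes a phase transition in the sense of Lee and Yang.

**Assumption 1 (Regularity).** *The pair $(J^\star,h^\star)$ lies in a known compact convex set $\mathcal C$ of regular pairs.*

There are two standard choices of $\mathcal C$.

- *Dobrushin's regime.* Take all pairs of width at most $w$ with $\max_i\sum_j|J_{ij}|\le1-\delta$. They are regular with $r=\delta^2/10$ by Theorem 1.1 of Barvinok and Barvinok (2021).
- *Ferromagnets in a field.* Take all pairs of width at most $w$ with $J_{ij}\ge0$ and $h_i\ge r$. By Lee and Yang (1952), $Z$ does not vanish when all fields have positive real part. Here $w$ may be any constant.

**Incoherence assumption.** Let $\mu\ge1$ be such that $\|M\|\le\mu\|M\|_\infty$ for all symmetric $M$ supported on the support of $S^\star$. If $S^\star\neq0$, its maximum degree is a valid choice. Let $\operatorname{coh}(L^\star)=\max_i\|P\mathbf e_i\|_2$, where $P$ projects onto the range of $L^\star$. The constant $\xi$ above lies between $\operatorname{coh}(L^\star)$ and $2\operatorname{coh}(L^\star)$ (Chandrasekaran et al., 2011).

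**Assumption 2 (Incoherence).** *A known number $\rho\ge\max\{\operatorname{coh}(L^\star),\sqrt{\log d/d}\}$ satisfies $\mu\rho\le c_0$.*

This corresponds to the upper bound on $\mu\xi$ that Nussbaum and Giesen call $\gamma$-feasibility.

**Gap assumption.** Let $s_{\min}$ be the smallest magnitude of a non-zero entry of $S^\star$.

**Assumption 3 (Gap).** *(i) $s_{\min}>4C_0\rho\lambda$. (ii) $\theta^\star\ge(1+\varepsilon)\sqrt{d/n}$.*

The constants $c_0$ and $C_0$ are provided by Theorem 1.

### 3.3 The estimator

**Entrywise estimates.** Let $\tilde f_i$ minimize $\hat{\mathbb E}e^{-x_if(x)}$ over the affine functions $f$ of $(x_j)_{j\ne i}$ whose coefficients, including the intercept, have $\ell_1$-norm at most $w$. Let $\tilde f_{ij}$ be $\tilde f_i$ without its $x_j$-term. For $i\ne j$ define
$$\hat N^\pm_{ij}=\hat{\mathbb E}\big[\mathbf 1\{x_ix_j=\pm1\}\,e^{-x_i\tilde f_{ij}-x_j\tilde f_{ji}}\big],\qquad \hat J_{ij}=\tfrac12\log\big(\hat N^+_{ij}/\hat N^-_{ij}\big),$$
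and let $\hat J_{ii}=0$. The mean local field $b^\star=h^\star+J^\star m^\star$ is estimated by
$$\hat b_i=\hat{\mathbb E}\big[\tilde f_i+(x_i-\tanh\tilde f_i)\cosh^2\tilde f_i\big].$$

**Separation.** Put $e_t=2^{\bar t-t}C_0\rho\lambda$, where $\bar t\ge0$ is the smallest integer for which $e_0\ge1$. Start with $L^0=0$, and for $t=0,\dots,\bar t$ do the following.

1. Let $S^t$ keep the off-diagonal entries of $\hat J-L^t$ whose magnitude exceeds $2e_t$. Put $D^t=S^t-\operatorname{diag}(L^t)$.
2. Let $(J^t,h^t)$ minimize $\gamma_2(J-D^t-L^t)+\|h+J\hat m-\hat b\|_\infty$ over $\mathcal C$.
3. Put $K^t=\Sigma(J^t,h^t)^{-1}+J^t-D^t$.
4. Obtain $L^{t+1}$ from $K^t-(\hat\Sigma+\lambda I)^{-1}$ by setting to zero all eigenvalues that are at most $e_t/(10\rho^2)$.

**Spectral step.** Put $K=K^{\bar t}$ and $\tau=(1+\lambda)^2+\varepsilon^2\lambda/12$. Let $F(s)=1-\tau/s$ for $s>\tau$, and $F(s)=0$ otherwise. Return
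$$S_n=S^{\bar t},\qquad L_n=K^{1/2}F\big(K^{1/2}\hat\Sigma K^{1/2}\big)K^{1/2}.$$
If some expression is undefined, return zero matrices.

Each of the $O(\log n)$ rounds solves one convex problem and evaluates one covariance matrix. The analysis tolerates errors of order $e_t$ in both. For the two classes above, such covariance approximations take randomized polynomial time, by Glauber dynamics and by Jerrum and Sinclair (1993), respectively.

### 3.4 Consistency theorem

**Theorem 1 (Consistency).** *Fix $w,r,\nu,\kappa>0$ and $\varepsilon\in(0,1)$. There are $c_0,C_0,C>0$, depending only on these numbers, with the following property. Let $d\ge2$ and $n\ge\nu d$, and let Assumptions 1 and 2 hold. Then, with probability at least $1-d^{-\kappa}$:*

*a) the estimator is parametrically consistent, with*
$$\|S_n-S^\star\|_\infty\le C\rho\sqrt{d/n},\qquad\|L_n-L^\star\|\le C\sqrt{d/n};$$

*b) it has no false discoveries, that is, $\operatorname{supp}S_n\subseteq\operatorname{supp}S^\star$ and $\operatorname{rank}L_n\le l$;*

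*c) it is algebraically consistent under the gap assumption: part (i) implies $\operatorname{sign}S_n=\operatorname{sign}S^\star$, and part (ii) implies $\operatorname{rank}L_n=l$.*

The proof shows that $\theta^\star$ is bounded in terms of $w$ and $r$ when $l\ge1$. In that case $n\ge\nu d$ follows from (ii) for a suitable $\nu$. The constant one in (ii) cannot be lowered, even near a prescribed model.

**Theorem 2 (Converse).** *Fix $w,r>0$ and $\varepsilon\in(0,1)$. There are $c,C>0$ with the following property. Let $(J^\star,h^\star)$ be regular and of the form (1), with $d\ge C$, $n\ge Cd$, $l\le cd$ and $\theta^\star\ge\sqrt{d/n}$. Then every estimator of the number of latent variables errs with probability at least $c$, either on this model or on a model $(J,h)$ that has*

- *the same sparse part, and a low-rank part $L\succeq0$ of rank $l+1$;*
- *signal strength at least $(1-\varepsilon)\sqrt{d/n}$;*
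- *$\operatorname{coh}(L)\le C(\operatorname{coh}(L^\star)+d^{-1/2})$ and $d\|J-J^\star\|_\infty+\|h-h^\star\|_\infty\le C\sqrt{d/n}$.*

*If $S^\star=L^\star=0$ and $h^\star=0$, then $n\ge3d$ suffices in place of $n\ge Cd$. The alternatives then have width below $1/2$ and coherence $d^{-1/2}$.*

For large $n/d$, the alternatives stay in Dobrushin's regime whenever the given model lies in it with a fixed margin. The table compares Theorem 1, for the smallest admissible $\rho$, with the earlier result.

| | Nussbaum and Giesen (2019) | Theorem 1 |
|---|---|---|
| Sample size | $n\gtrsim\xi^{-4}d\log d$ | $n\gtrsim d$ |
| Order of the error in $L$ | $\xi^{-1}\sqrt{d\log d/n}$ | $\sqrt{d/n}$ |
| Order of the error in $S$ | $\sqrt{d\log d/n}$ | $\xi\sqrt{d/n}+\sqrt{\log d/n}$ |
| Rank recovery | $\sigma_{\min}\gtrsim\xi^{-3}\sqrt{d\log d/n}$ | $\theta^\star\ge(1+\varepsilon)\sqrt{d/n}$, sharp |

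The two theorems have different assumptions. Nussbaum and Giesen expected their sample size to be unimprovable under theirs, but the logarithm can be removed there too.

**Proposition 3.** *With its own estimator, notation and assumptions, Theorem 1 of Nussbaum and Giesen (2019) holds for $n\ge C_1d/\xi^4$ and $\lambda_n=C_2\xi^{-1}\sqrt{d/n}$, with probability at least $1-2e^{-d}$. Here $C_1$ and $C_2$ depend only on the problem-specific constants of that paper.*

### 3.5 Outline of the proof

Regularity yields cumulant bounds. These imply concentration of quadratic forms and the stability of $\Sigma^{-1}+J$. The proof of Theorem 1 then has four steps.

1. The estimates $\hat J$ and $\hat b$ have entrywise error $O(\sqrt{\log d/n})$.
2. Each round halves the bound on $\gamma_2(L^t-L^\star)$. In the end, $\|K-K^\star\|=O(\mu\rho\lambda)$.
3. At most $l$ eigenvalues of $K^\star\hat\Sigma$ exceed $\tau$, and exactly $l$ do under the gap assumption. The margin is of order $\varepsilon^2\lambda$.
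4. Since $\mu\rho$ is small, replacing $K^\star$ by $K$ preserves these conclusions.

Theorem 2 and Proposition 3 are proved in Appendices A and B.

## 4 Discussion

Theorems 1 and 2 locate the threshold for algebraic consistency whenever the edges are strong enough that the rank is the bottleneck. At the threshold this only requires $s_{\min}\gtrsim\rho\theta^\star$. We have not determined the best constant for edge recovery. The converse rules out a vanishing error probability, but it does not claim that estimators can do no better than guessing.

Assumption 1 can be checked on explicit classes, but we do not claim that it follows from the Hessian conditions of Nussbaum and Giesen. It excludes coexisting phases, where the sharp threshold remains open.

Finally, that paper codes the variables by $\{0,1\}$. Its parameter matrix $\Theta$ corresponds to $J_{ij}=\Theta_{ij}/2$ for $i\ne j$ and $h=\Theta\mathbf 1/2$, so the graph and the rank are the same in both codings. Its sparse matrix also has a diagonal, which encodes the field. Our statements on $S^\star$ concern the edges, and we estimate the field in the centered form $b^\star$.

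## 5 Proof of the Consistency Theorem

### 5.1 Preliminaries

**Constants.** The positive constants $c,C$ depend only on $w,r,\nu,\kappa,\varepsilon$ and may change between occurrences. Further dependence is shown by a subscript. The constant $c_0$ is chosen last. Since $\sqrt{\log d/d}\le\rho\le c_0$ and $l\le\rho^2d$, a small $c_0$ makes $d$ large and $(l+1)/d$ small. Also $\lambda\le C$.

**Size of the low-rank part.** Off the diagonal and off the support of $S^\star$, the matrices $L^\star$ and $J^\star$ agree. Moreover, $\|L^\star\|_\infty\le\gamma_2(L^\star)\le\rho^2\|L^\star\|$. Hence $\|L^\star\|\le w+(\mu+1)\rho^2\|L^\star\|$, and for small $c_0$,
$$\|L^\star\|\le2w,\qquad\gamma_2(L^\star)\le1. \tag{3}$$

**Grothendieck's inequality.** If $|u^\top Av|\le\|u\|_\infty\|v\|_\infty$ for all real $u,v$, then $|\langle A,\Delta\rangle|\le2\gamma_2(\Delta)$ for all $\Delta$.

**A martingale bound.** Let $N_k$ be a martingale with $N_0=0$. Suppose that its increments have conditional sub-exponential norms $\|\cdot\|_{\psi_1}$ at most $b_j$, where $b_j$ is predictable. If $a>0$ and $ab_j\le c$ for all $j$, then $\exp(aN_k-Ca^2\sum_{j<k}b_j^2)$ is a supermartingale. By the maximal inequality, with probability at least $1-e^{-s}$,
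$$N_k\le Ca\sum_{j<k}b_j^2+s/a\qquad\text{for all }k. \tag{4}$$

### 5.2 Cumulant lemmas

Let $(J,h)$ be regular, with mean $m$ and covariance $\Sigma$. Put $\bar x=x-m$, $\Lambda(a)=\log\mathbb Ee^{a^\top\bar x}$ and $\Lambda_p=\nabla^p\Lambda(0)$. Square brackets denote contraction over the last indices. Thus, for a matrix $\Delta$ and a vector $g$, $\Lambda_3[\Delta]$ is a vector, while $\Lambda_4[\Delta]$ and $\Lambda_3[g]$ are matrices.

**Lemma 4.**

*(a) For $p\in\{2,3,4\}$ and real $a$ with $\|a\|_\infty\le r/4$,*
$$|\nabla^p\Lambda(a)(v_1,\dots,v_p)|\le C\|v_1\|_1\prod_{j\ge2}\|v_j\|_\infty.$$

*(b) We have $cI\preceq\Sigma\preceq CI$, and $\Lambda(a)\le C\|a\|_2^2$ for all real $a$. If $\|a\|_\infty\le r/4$, then $\Lambda(a)\le\frac12(1+C\|a\|_\infty)\,a^\top\Sigma a$.*

*(c) We have $\|\Lambda_3[\Delta]\|_\infty+\|\Lambda_4[\Delta]\|\le C\gamma_2(\Delta)$ and $\|\Sigma g\|_\infty+\|\Lambda_3[g]\|\le C\|g\|_\infty$.*

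*Proof.* (a) Let $M(z)=Z(J,h+z)$ and $m_i(z)=\partial_iM(z)/M(z)$. Then
$$M(z+t\mathbf e_i)=M(z)\big(\cosh t+m_i(z)\sinh t\big).$$
Suppose that $\|z\|_\infty\le r/2$ and $|m_i(z)|>\coth(r/2)$. Then $t=-\operatorname{artanh}(1/m_i(z))$ has $|t|<r/2$ and gives a zero of $M$, contrary to regularity. So $|m_i|\le\coth(r/2)$ on this polydisc.

Now let $\|v_j\|_\infty\le1$, and apply Cauchy's estimate to $m_i(a+\sum_{j\ge2}t_jv_j)$ with $|t_j|\le r/12$. This proves (a) for $v_1=\mathbf e_i$, and linearity gives the general case.

(b) The spectral norm of a symmetric matrix is at most its largest absolute row sum. Hence (a) gives $\|\nabla^2\Lambda(a)\|\le C$ and $\|\nabla^2\Lambda(a)-\Sigma\|\le C\|a\|_\infty$ for $\|a\|_\infty\le r/4$. For general $a$, let $a'$ retain the coordinates of magnitude at most $r/4$. Then
$$\Lambda(a)\le\Lambda(a')+2\|a-a'\|_1\le C\|a\|_2^2.$$

For the lower bound on $\Sigma$, put $f_i=h_i+(Jx)_i$ and $\varrho_i=x_i-\tanh f_i$. This residual has mean zero given the other spins. Therefore $\operatorname{Cov}(x_j,\varrho_i)=\mathbf 1\{i=j\}\,\mathbb E\cosh^{-2}f_i$. Deleting the $x_i$-term of $f_j$ changes $\varrho_j$ by at most $|J_{ij}|$, so $|\mathbb E\varrho_i\varrho_j|\le|J_{ij}|$ for $i\neq j$. Thus
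$$c\|v\|_2^2\le\operatorname{Cov}(v^\top x,v^\top\varrho)\le(v^\top\Sigma v)^{1/2}(1+w)^{1/2}\|v\|_2.$$
This gives $\Sigma\succeq cI$. The last claim of (b) now follows from Taylor's formula.

(c) Apply Grothendieck's inequality to the bilinear forms $\Lambda_3(\mathbf e_i,\cdot,\cdot)$ and $\Lambda_4(\mathbf e_i,v,\cdot,\cdot)$ with $v\in\{-1,1\}^d$. This bounds the entries of $\Lambda_3[\Delta]$ and the absolute row sums of $\Lambda_4[\Delta]$. The absolute row sums of $\Sigma$ and $\Lambda_3[g]$ are bounded directly by (a). ∎

To handle the centering in $\hat\Sigma$, we append a constant coordinate. Put $\bar d=d+1$ and $z=(\Sigma^{-1/2}\bar x,1)\in\mathbb R^{\bar d}$, so that $\mathbb Ezz^\top=I$.

**Lemma 5.** *For symmetric $M$ we have $\operatorname{Var}(z^\top Mz)\le C\|M\|_F^2$. For $M\succeq0$, $\eta\in(0,1]$ and $s\ge0$,*
$$\mathbb P\big(z^\top Mz>(1+\eta)\operatorname{tr}M+s\big)\le C_\eta e^{-c_\eta s/\|M\|}.$$
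*In particular, $\|z^\top Mz\|_{\psi_1}\le C\operatorname{tr}M$ for $M\succeq0$.*

*Proof.* For symmetric $A$,
$$\operatorname{Var}(\bar x^\top A\bar x)=2\operatorname{tr}(A\Sigma A\Sigma)+\langle A,\Lambda_4[A]\rangle.$$
The map $A\mapsto\Lambda_4[A]$ is self-adjoint, and $\|\Lambda_4[A]\|\le C\|A\|$ by Lemma 4(c). So all its eigenvalues have modulus at most $C$, and the variance is at most $C\|A\|_F^2$. The constant coordinate of $z$ adds only an affine function of $x$, whose variance is at most $4\|M\|_F^2$.

For the tail bound, fix a small $\eta_1\le\min\{1,r/8\}$. Let $a'$ be the projection of $a$ onto $[-\eta_1,\eta_1]^d$, and put $\psi(a)=\|a-a'\|_2$. The vector $a$ is a convex combination of $(1+\eta_1)a'$ and $(1+1/\eta_1)(a-a')$. Convexity of $\Lambda$ and Lemma 4(b) give
$$\Lambda(a)\le\tfrac12(1+C\eta_1)\,a^\top\Sigma a+C\psi(a)^2/\eta_1.$$

Let $0\preceq A\preceq s_0I$ and $a=A^{1/2}g$ with $g$ standard Gaussian. Then $\psi(a)$ is $\sqrt{s_0}$-Lipschitz in $g$, and
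$$\mathbb E\psi(a)^2\le\sum_i\mathbb Ea_i^4/\eta_1^2\le3s_0\operatorname{tr}A/\eta_1^2.$$
For $s_0\le c\eta_1^4$, Gaussian concentration and the Gaussian determinant formula yield
$$\mathbb Ee^{2C\psi(a)^2/\eta_1}\le2e^{C'\eta_1\operatorname{tr}A},\qquad\mathbb Ee^{(1+C\eta_1)a^\top\Sigma a}\le e^{(1+C'\eta_1)\operatorname{tr}(A\Sigma)}.$$
Take $\eta_1=c\eta$. By Cauchy–Schwarz and $\Sigma\succeq cI$,
$$\mathbb Ee^{\bar x^\top A\bar x/2}=\mathbb Ee^{\Lambda(a)}\le2e^{(1+\eta/3)\operatorname{tr}(A\Sigma)/2}.$$

Let $M_0$ be the upper left $d\times d$ block of $M$, and let $z_0=\Sigma^{-1/2}\bar x$. Markov's inequality with $A=c_\eta\Sigma^{-1/2}M_0\Sigma^{-1/2}/\|M\|$ bounds the tail of $z_0^\top M_0z_0$. The claim follows because
$$z^\top Mz\le(1+\eta/3)\,z_0^\top M_0z_0+(1+3/\eta)\|M\|.\qquad∎$$

### 5.3 Stability of the inverse covariance

**Proposition 6 (Stability).** *For every $(J,h)\in\mathcal C$,*
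$$\big\|\Sigma(J,h)^{-1}+J-\Sigma^{\star-1}-J^\star\big\|\le C\big(\gamma_2(J-J^\star)+\|h+Jm^\star-b^\star\|_\infty\big).$$

*Proof.* Put $\Delta=J-J^\star$. The segment $(J^\star+s\Delta,\,h^\star+s(h-h^\star))$, $s\in[0,1]$, stays in $\mathcal C$. Let $m_s$ and $\Sigma_s$ be the mean and covariance along it, and put $g_s=h-h^\star+\Delta m_s$. Note that $g_0=h+Jm^\star-b^\star$.

The derivative in $s$ of an expectation is the covariance with $\frac12\bar x^\top\Delta\bar x+g_s^\top\bar x$, where $\bar x=x-m_s$. With cumulants taken at time $s$, this gives
$$\dot m_s=\Sigma_sg_s+\tfrac12\Lambda_3[\Delta],\qquad\dot\Sigma_s=\Sigma_s\Delta\Sigma_s+\tfrac12\Lambda_4[\Delta]+\Lambda_3[g_s].$$
The absolute row sums of $\Delta$ are at most $2w$, and $\dot g_s=\Delta\dot m_s$. Lemma 4(c) therefore gives $\|\dot g_s\|_\infty\le C(\|g_s\|_\infty+\gamma_2(\Delta))$. By Gronwall's inequality, $\|g_s\|_\infty\le C(\|g_0\|_\infty+\gamma_2(\Delta))$.

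In the derivative of $\Sigma_s^{-1}+s\Delta$, the term $\Sigma_s\Delta\Sigma_s$ cancels:
$$\frac{d}{ds}\big(\Sigma_s^{-1}+s\Delta\big)=-\Sigma_s^{-1}\big(\tfrac12\Lambda_4[\Delta]+\Lambda_3[g_s]\big)\Sigma_s^{-1}.$$
Bound the right side by Lemma 4(b) and (c), and integrate. ∎

### 5.4 Step 1: Entrywise estimates

Put $\zeta=\sqrt{\log d/n}$, and note that $\zeta\le\rho\lambda$.

**Lemma 7.** *With probability at least $1-d^{-\kappa-1}$,*
$$\|\hat J-J^\star\|_\infty+\|\hat b-b^\star\|_\infty+w\|\hat m-m^\star\|_\infty\le C\zeta,$$
$$\|\hat\Sigma-\Sigma^\star\|+\|(\hat\Sigma+\lambda I)^{-1}-\Sigma^{\star-1}\|\le C\lambda.$$

*Proof.* Every function averaged in the definitions of $\hat m$, $\tilde f_i$, $\hat N^\pm_{ij}$ and $\hat b_i$ lies in one of $O(d^2)$ fixed classes of the form
$$\{x\mapsto\Psi(x,a^\top\varphi(x)):\ \|a\|_1\le2w\}.$$
Here $\varphi(x)\in[-1,1]^{2d}$, and $\Psi$ is bounded by $C$ and $C$-Lipschitz in its second argument on $[-2w,2w]$. Symmetrization, the contraction principle and the bounded differences inequality give $|\hat{\mathbb E}-\mathbb E|\le C\zeta$ uniformly over all these classes, with probability at least $1-d^{-\kappa-2}$. We work on this event. Below, $\mathbb E$ refers to a fresh sample point, with the fitted functions held fixed.

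Let $f_i$ be the true local field. Conditioning on the other spins gives $\mathbb Ee^{-x_if}=\mathbb E[\cosh(f-f_i)/\cosh f_i]$. Since $f_i$ is feasible,
$$\mathbb E(\tilde f_i-f_i)^2\le C\zeta.$$
By $\Sigma^\star\succeq cI$, the squared error of each slope is also at most $C\zeta$. So $\alpha=f_{ij}-\tilde f_{ij}$ and $\alpha'=f_{ji}-\tilde f_{ji}$ have second moments at most $C\zeta$.

Given the remaining spins, $(x_i,x_j)$ has law $\exp(J^\star_{ij}x_ix_j+x_if_{ij}+x_jf_{ji})/Z_{ij}$ with $c\le Z_{ij}\le C$. The population version of $\hat N^\pm_{ij}$ is therefore
$$2e^{\pm J^\star_{ij}}\,\mathbb E\big[\cosh(\alpha\pm\alpha')/Z_{ij}\big].$$
The two expectations are at least $c$, and they differ by at most $C\mathbb E|\alpha\alpha'|\le C\zeta$. This proves the bound for $\hat J$. The population version of $\hat b_i$ is
$$\mathbb E\big[\tilde f_i+(\tanh f_i-\tanh\tilde f_i)\cosh^2\tilde f_i\big]=\mathbb Ef_i+O\big(\mathbb E(\tilde f_i-f_i)^2\big)=b_i^\star+O(\zeta).$$

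By Lemma 4(b), the isotropic vector $z$ is sub-Gaussian. Thus $\|\hat{\mathbb E}zz^\top-I\|\le C\max\{\lambda,\lambda^2\}$ with probability at least $1-2e^{-d}$ (Vershynin, 2010, Theorem 5.39 and Remark 5.40). This also controls the sample mean, so $\|\hat\Sigma-\Sigma^\star\|\le C\lambda$. The smallest eigenvalue of $\hat\Sigma+\lambda I$ is at least $\max\{\lambda,c-C\lambda\}\ge c'$, which gives the bound for the inverse. ∎

### 5.5 Step 2: Separating the components

The next lemma gains a factor $\rho$ in passing from the spectral norm to $\gamma_2$. It needs no eigenvalue gap.

**Lemma 8.** *Let $M$ be symmetric with $\|M-L^\star\|\le e$. Obtain $L$ from $M$ by setting to zero all eigenvalues that are at most $e/\rho$. Then $\gamma_2(L-L^\star)\le5\rho e$.*

*Proof.* Write $L=\hat PM$ with a spectral projector $\hat P$. Let $P$ project onto the range of $L^\star$, and put $P^\perp=I-P$ and $\Delta=L-L^\star$. The deleted eigenvalues lie in $[-e,e/\rho]$, so $\|\Delta\|\le2e/\rho$. Since $\|MP^\perp\|\le e$,
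$$\|\Delta P^\perp\|=\|\hat PMP^\perp\|\le e,\qquad\|P^\perp\Delta P^\perp\|=\|P^\perp ML^\dagger MP^\perp\|\le\rho e,$$
where $L^\dagger$ is the pseudo-inverse. The rows of $P$ have norm at most $\rho$. Hence $\gamma_2(P\Delta P)\le2\rho e$, and each of the other three blocks of $\Delta$ has $\gamma_2$-norm at most $\rho e$. ∎

**Proposition 9.** *Let $C_0$ be large and $c_0$ small. On the event of Lemma 7, for all $t\le\bar t$,*
$$\gamma_2(L^t-L^\star)\le e_t,\quad\operatorname{supp}S^t\subseteq\operatorname{supp}S^\star,\quad\|S^t-S^\star\|_\infty\le4e_t,\quad\|K^t-K^\star\|\le C\mu e_t.$$

*Proof.* We have $e_t\ge C_0\rho\lambda\ge C_0\zeta$. So for large $C_0$, the first bound of Lemma 7 is at most $e_t$. We use induction. The first claim holds for $t=0$ by (3). Suppose that it holds for $t$.

The off-diagonal entries of $\hat J-L^t$ are within $2e_t$ of those of $S^\star$. This proves both claims on $S^t$. It follows that
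$$\|D^t-D^\star\|\le5\mu e_t,\qquad\gamma_2(D^t+L^t-J^\star)\le6\mu e_t.$$
The objective that defines $(J^t,h^t)$ is thus at most $7\mu e_t$ at $(J^\star,h^\star)$. By minimality and the triangle inequality,
$$\gamma_2(J^t-J^\star)+\|h^t+J^tm^\star-b^\star\|_\infty\le14\mu e_t.$$
Proposition 6 and (2) now give the bound on $K^t$. With constants that do not depend on $C_0$,
$$\|K^t-(\hat\Sigma+\lambda I)^{-1}-L^\star\|\le C\mu e_t+C\lambda\le\Big(Cc_0+\frac C{C_0}\Big)\frac{e_t}\rho\le\frac{e_t}{10\rho}.$$
Lemma 8 gives $\gamma_2(L^{t+1}-L^\star)\le e_t/2=e_{t+1}$. ∎

### 5.6 Step 3: Locating the sample eigenvalues

Let $z_1,\dots,z_n\in\mathbb R^{\bar d}$ be the whitened and augmented sample points, and put $A_k=\sum_{j\le k}z_jz_j^\top$. For parameters $u,\delta>0$ define
$$B_k=(u+k\delta)I-A_k,\qquad G_k=B_k^{-1},\qquad H_k=(B_k+\delta I)^{-1},\qquad Q_k=z_{k+1}^\top H_kz_{k+1}.$$
Suppose that $B_k\succ0$. Then $B_{k+1}\succ0$ if and only if $Q_k<1$, and in that case
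$$G_{k+1}=H_k+\frac{H_kz_{k+1}z_{k+1}^\top H_k}{1-Q_k},\qquad G_k=H_k+\delta G_kH_k. \tag{5}$$
We write $\phi(s)=s/(1+s)$, so that $1/(1-\phi(s))=1+s$. Within one step we drop the indices of $H$, $Q$ and $z$, and all probabilities and expectations are conditional on the past.

Fix $\eta\in(0,\varepsilon^2/120]$, and let $d\ge C_\eta$.

**Lemma 10 (Upper barrier).** *With probability at least $1-d^{-\kappa-1}$, for all $k\le n$,*
$$A_k\prec\big[\bar d(1+1/\lambda)+k\big(1+(1+3\eta)\lambda\big)\big]I.$$
*In particular, $\|A_n\|/n\le(1+\lambda)^2+3\eta\lambda$.*

*Proof.* Take $u=\bar d/\phi(\lambda)$ and $\delta=1+(1+3\eta)\lambda$. Put $\phi_1=\phi((1+\eta)\lambda)\le1-c$ and $q_1=(1+\phi_1)/2$. Call time $k$ *good* if $Q_j\le q_1$ for all $j<k$, which implies $B_k\succ0$, and if
$$\operatorname{tr}G_k\le\phi_1,\qquad\operatorname{tr}G_k^2\le\lambda^2/\sqrt d,\qquad\sigma_k:=\sum_{j<k}\operatorname{tr}H_j^2\le4/\eta.$$
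Time zero is good, because $\operatorname{tr}G_0=\phi(\lambda)$ and $\operatorname{tr}G_0^2\le\lambda^2/d$. We stop at the first time that is not good, or at $n$. Up to and including that time, $\sigma_k\le4/\eta+1$.

Consider a step from a good time, and put $t_p=\operatorname{tr}H^p$. Lemma 5 gives
$$\mathbb P(Q>q_1)\le Ce^{-c/\sqrt{t_2}}\le t_2\,d^{-\kappa-3}.$$
Summing over the steps, the probability that $Q>q_1$ ever occurs is at most $(4/\eta+1)d^{-\kappa-3}$.

Let $X=1/(1-\min\{Q,q_1\})$. Then $X\le C$ and $X\le1/(1-t_1)+C|Q-t_1|$. By Lemma 5 and Cauchy–Schwarz, for $M\succeq0$,
$$\mathbb E[Xz^\top Mz]\le\big(1+(1+\eta)\lambda+C\sqrt{t_2}\big)\operatorname{tr}M\le(\delta-\eta\lambda)\operatorname{tr}M. \tag{6}$$
Define
$$Y=Xz^\top H^2z,\qquad Y'=\mathbf 1\{Q\le q_1\}\,\frac{2Xz^\top H^3z+Y^2}{\operatorname{tr}G_k^2}.$$
The matrices $G_k$ and $H$ commute, and $G_k\succeq H+\delta H^2$. Hence, if $Q\le q_1$, then (5) gives
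$$\operatorname{tr}G_{k+1}\le\operatorname{tr}G_k-\delta t_2+Y,\qquad\log\operatorname{tr}G_{k+1}^2\le\log\operatorname{tr}G_k^2-\frac{2\delta t_3}{\operatorname{tr}G_k^2}+Y'.$$
By (6) and Lemma 5,
$$\mathbb EY\le(\delta-\eta\lambda)t_2,\qquad\mathbb EY'\le\frac{2\delta t_3}{\operatorname{tr}G_k^2}+Ct_2.$$
Moreover, $\|Y\|_{\psi_1}\le Ct_2$. Since $(z^\top H^2z)^2\le Q\,z^\top H^3z$, we also have $\|Y'\|_{\psi_1}\le Ct_3/t_2\le C\sqrt{t_2}$.

Let $N$ and $N'$ be the stopped martingales with increments $Y-\mathbb EY$ and $Y'-\mathbb EY'$. Apply (4) with $s=(\kappa+2)\log d$, taking $a=d^{1/4}/\lambda$ for $N$ and $a=\sqrt{\log d}$ for $N'$. This gives $N_k\le\lambda d^{-1/5}$ and $N'_k\le C_\eta\sqrt{\log d}$. So, outside an event of total probability at most $d^{-\kappa-1}$, the stopping time $k$ satisfies
$$\operatorname{tr}G_k+\eta\lambda\sigma_k\le\phi(\lambda)+\lambda d^{-1/5},\qquad\operatorname{tr}G_k^2\le\lambda^2d^{-1}e^{C_\eta\sqrt{\log d}}.$$
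Since $\phi_1-\phi(\lambda)\ge c\eta\lambda$ and $\phi(\lambda)\le\lambda$, this time is good. Hence all times up to $n$ are good. ∎

From now on we use the parameters
$$\vartheta=\frac{\lambda}{1+\varepsilon/2},\qquad u=\frac{\bar d}{\phi(\vartheta)},\qquad\delta=1+(1-2\eta)\vartheta.$$
The line $u+k\delta$ lies above the barrier of Lemma 10. The difference is $n\lambda\varepsilon/2$ at $k=0$, and it is at least $n\lambda(\varepsilon^2/6-5\eta)$ at $k=n$. Therefore, on the event of that lemma,
$$B_k\succeq\tfrac18\varepsilon^2n\lambda I\quad\text{for all }k\le n,\qquad\omega:=u+n\delta\ge n\big((1+\lambda)^2+\tfrac18\varepsilon^2\lambda\big). \tag{7}$$
Since $n\lambda\le u\le Cn\lambda$, the first bound implies $\|G_k\|\le C/u\le C\vartheta/d$.

**Lemma 11 (Resolvent bound).** *Let $V\subseteq\mathbb R^{\bar d}$ be a fixed subspace of dimension at most $c_\eta d$. With probability at least $1-2d^{-\kappa-1}$, the event of Lemma 10 holds and $v^\top G_nv\ge(1-\eta)/u$ for all unit vectors $v\in V$.*

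*Proof.* Put $\eta'=\eta/(2+2\vartheta)$ and $\phi_2=\phi((1-\eta)\vartheta)$, so that $\phi_2\le(1-2\eta')\phi(\vartheta)$. Let $\mathcal N$ consist of the standard basis vectors and a $c\eta$-net of the unit sphere of $V$. Stop at the first $k$ at which the bound on $B_k$ in (7) fails, or at which $v^\top G_kv<(1-\eta')/u$ for some $v\in\mathcal N$.

Before stopping, the basis vectors and (5) give
$$\operatorname{tr}H\ge\frac{(1-\eta')\phi(\vartheta)}{1+C/d}\ge\phi_2.$$
Also $\|H\|_F\le C\vartheta/\sqrt d$. Let $X=1/(1-\min\{Q,\phi_2\})$. Then $X\ge1+(1-\eta)\vartheta-C|Q-\operatorname{tr}H|$. For $v\in\mathcal N$ and $Y=X(v^\top Hz)^2$, Lemma 5 and (5) yield
$$\mathbb EY\ge\Big(1+(1-\eta)\vartheta-\frac{C\vartheta}{\sqrt d}\Big)\|Hv\|_2^2\ge\delta\big(1+\delta\|G_k\|\big)\|Hv\|_2^2\ge v^\top(G_k-H)v.$$
So whenever $B_{k+1}\succ0$,
$$v^\top G_{k+1}v\ge v^\top G_kv+Y-\mathbb EY.$$

We have $\|Y\|_{\psi_1}\le C/u^2$, $u\ge d$ and $u^2\ge nd$. Apply (4) to the stopped sums of $\mathbb EY-Y$, with $a=c\eta'du$ and $s=a\eta'/(2u)$. These sums are at most $\eta'/u$ for all $k\le n$, except with probability $e^{-c\eta^2d}$. Since $|\mathcal N|\le\bar d+(C/\eta)^{\dim V}$, a union bound over $\mathcal N$ costs at most $d^{-\kappa-1}$.

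Recall that $v^\top G_0v=1/u$. On the event of Lemma 10, neither stopping condition is therefore ever met. Finally, $\|G_n\|\le C/u$ extends the bound from the net to the sphere, with a loss of at most $\eta/(2u)$. ∎

Let $\operatorname{eig}_j$ denote the $j$-th largest eigenvalue.

**Proposition 12.** *With probability at least $1-2d^{-\kappa-1}$,*
$$\operatorname{eig}_{l+1}(K^\star\hat\Sigma)\le\tau-\varepsilon^2\lambda/24.$$
*If $l\ge1$ and Assumption 3(ii) holds, then on the same event $\operatorname{eig}_l(K^\star\hat\Sigma)\ge\tau+\varepsilon^2\lambda/24$.*

*Proof.* Put $\Gamma=I+\Sigma^{\star1/2}L^\star\Sigma^{\star1/2}$ and $W=\Sigma^{\star-1/2}\hat\Sigma\Sigma^{\star-1/2}$. Then $K^\star\hat\Sigma$ is similar to $\Gamma^{1/2}W\Gamma^{1/2}$. Let $V_0$ be the range of $\Gamma-I$, and apply Lemma 11 to $V=V_0\oplus\mathbb R\mathbf e_{\bar d}$.

The matrix $\Gamma$ is the identity on $V_0^\perp$. By the Courant–Fischer theorem, $\operatorname{eig}_{l+1}(K^\star\hat\Sigma)\le\|W\|\le\|A_n\|/n$. Lemma 10 gives the first claim.

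For the second, note that $\theta^\star\ge\theta_0:=(1+3\varepsilon/4)\lambda$ for large $d$. Let $P_V$ project onto $V$. Then $\operatorname{diag}(\Gamma^{-1},0)\preceq I-\phi(\theta_0)P_V$, and so
$$A_n-\omega\operatorname{diag}(\Gamma^{-1},0)\succeq B_n^{1/2}\big(\omega\phi(\theta_0)\,G_n^{1/2}P_VG_n^{1/2}-I\big)B_n^{1/2}. \tag{8}$$
By Lemma 11, $G_n^{1/2}P_VG_n^{1/2}$ has $l+1$ eigenvalues of size at least $(1-\eta)/u$. Furthermore,
$$\frac{\omega\phi(\theta_0)}u\ge(1-2\eta)\,\frac{\theta_0+\theta_0\vartheta/\lambda^2}{1+\theta_0}\ge(1-2\eta)\Big(1+\frac{\varepsilon}{6(1+\theta_0)}\Big).$$
Since $\theta_0\le C$, we can fix the constant $\eta$ so small that this exceeds $1/(1-\eta)$. Then the left side of (8) has at least $l+1$ positive eigenvalues.

Its last diagonal entry is $n$, and the Schur complement of this entry is $nW-\omega\Gamma^{-1}$. By additivity of inertia, this complement has at least $l$ positive eigenvalues. Thus $\operatorname{eig}_l(\Gamma^{1/2}W\Gamma^{1/2})>\omega/n$, and (7) gives the claim. ∎

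### 5.7 Step 4: Completion of the proof

*Proof of Theorem 1.* The events of Lemma 7 and Proposition 12 hold together with probability at least $1-3d^{-\kappa-1}\ge1-d^{-\kappa}$. Proposition 9 with $t=\bar t$ proves all statements on $S_n$. It also gives $\|K-K^\star\|\le Cc_0\lambda$, so $cI\preceq K\preceq CI$.

By Weyl's inequality for $\hat\Sigma^{1/2}K\hat\Sigma^{1/2}$, corresponding eigenvalues of $K\hat\Sigma$ and $K^\star\hat\Sigma$ differ by at most $Cc_0\lambda$. For small $c_0$ this is less than $\varepsilon^2\lambda/24$. The rank of $L_n$ is the number of eigenvalues of $K\hat\Sigma$ above $\tau$. So Proposition 12 proves both statements on the rank.

It remains to bound $\|L_n-L^\star\|$. If $\lambda$ exceeds a small constant, the claim follows from (3) and $\|L_n\|\le\|K\|$. Otherwise $\hat\Sigma\succeq cI$, and $K^{-1/2}L_nK^{-1/2}$ is the positive part of
$$K^{-1/2}(K-\tau\hat\Sigma^{-1})K^{-1/2}.$$
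This matrix is within $C\lambda$ of the positive semidefinite matrix $K^{-1/2}L^\star K^{-1/2}$. Taking the positive part therefore changes it by at most $C\lambda$. Hence $\|L_n-L^\star\|\le C\lambda$. ∎

## Appendix A. Proof of the Converse

Write $\Sigma=\Sigma^\star$, and let $\Lambda$ belong to the given model $P_0$. Put $\bar\beta=(1-\varepsilon/2)\sqrt{d/n}$ and $\beta=\bar\beta/(1+\bar\beta)$. For $v$ with $v^\top\Sigma v=1$, let $P_v$ have the density
$$\ell_v=Z_v^{-1}\exp\big(\tfrac\beta2(v^\top\bar x)^2\big)$$
with respect to $P_0$. This is a model of the form (1), with $L=L^\star+\beta vv^\top$ and $h=h^\star-\beta vv^\top m^\star$.

**The prior.** Let $\eta=\varepsilon/8$, and assume $l\le\eta d$. Let $g$ be a standard Gaussian vector on the orthogonal complement of the range of $\Sigma^{1/2}L^\star\Sigma^{1/2}$. Consider the events
$$\mathcal K=\{\|\Sigma^{-1/2}g\|_\infty\le A\},\qquad\mathcal E=\{\|g\|_2^2\ge(1-2\eta)d\}.$$
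By Šidák's inequality, $\mathbb P(\mathcal K)$ is at least the product of the $d$ marginal probabilities. So $\mathbb P(\mathcal K)\ge e^{-\eta^2d/8}$ for a large constant $A$. The chi-square tail bound gives $\mathbb P(\mathcal E^c)\le e^{-\eta^2d/4}$, and hence $\mathbb P(\mathcal E\mid\mathcal K)\ge1/2$.

Draw $v=\Sigma^{-1/2}g/\|g\|_2$ conditionally on $\mathcal K\cap\mathcal E$. Then $\|v\|_\infty\le C/\sqrt d$.

By Anderson's inequality, a shift cannot increase the Gaussian measure of the symmetric convex set $\mathcal K$. Thus $\mathbb E[e^{a^\top g}\mid\mathcal K]\le e^{\|a\|_2^2/2}$. Integrating over a Gaussian multiple of a unit vector $a$ gives $\mathbb E[e^{t(a^\top g)^2/2}\mid\mathcal K]\le(1-t)^{-1/2}$ for $0\le t<1$. For independent draws $v,v'$ and $q=v^\top\Sigma v'$, we conclude that
$$\mathbb Ee^{(1-\varepsilon/2)dq^2/2}\le2\Big(1-\frac{1-\varepsilon/2}{1-\varepsilon/4}\Big)^{-1/2}\le C. \tag{9}$$

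**Properties of the alternatives.** The bounds on $J-J^\star$ and $h-h^\star$ follow from $\|v\|_\infty\le C/\sqrt d$. The vector $v$ is $\Sigma$-orthogonal to the range of $L^\star$, so $L$ has rank $l+1$. Every unit vector in the range of $L$ is of the form $a+tv$, with $a$ in the range of $L^\star$ and $\|a\|_2+|t|\le C$. This gives the coherence bound.

The non-zero eigenvalues of $\Sigma L$ are those of $\Sigma L^\star$ together with $\beta$. By Lemma 4(b), $\ell_v\ge Z_v^{-1}\ge1-C\beta$. A variance is a minimal mean squared deviation, so $\operatorname{Cov}_{P_v}(x)\succeq(1-C\beta)\Sigma$. For $n\ge Cd$, the signal strength of $P_v$ is therefore at least $(1-C\beta)\beta\ge(1-\varepsilon)\sqrt{d/n}$.

**The second moment.** Let $\alpha\sim N(0,\beta I_2)$ and $a=\alpha_1v+\alpha_2v'$. Then $Z_vZ_{v'}\,\mathbb E_0[\ell_v\ell_{v'}]=\mathbb Ee^{\Lambda(a)}$. We have $\|a\|_\infty\le C\|\alpha\|_2/\sqrt d$ and $\|a\|_1\le C\sqrt d\,\|\alpha\|_2$.

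By Lemma 4(a), the cubic term $T(a)=\Lambda_3(a,a,a)/6$ satisfies $|T(a)|\le C\|\alpha\|_2^3/\sqrt d$. For $\|\alpha\|_2\le d^{1/6}$, the fourth-order Taylor remainder of $\Lambda(a)$ is at most $C\|\alpha\|_2^4/d$. Hence
$$\Big|e^{\Lambda(a)}-e^{a^\top\Sigma a/2}\big(1+T(a)\big)\Big|\le\frac Cd\big(\|\alpha\|_2^4+\|\alpha\|_2^6\big)\big(e^{\Lambda(a)}+e^{a^\top\Sigma a/2}\big). \tag{10}$$
For $\|\alpha\|_2>d^{1/6}$, this bound holds by the triangle inequality.

By Lemma 4(b), the right side of (10) has expectation $O(\beta^2/d)$ when $\beta$ is small. The term with $T$ is odd and integrates to zero. Thus
$$\mathbb Ee^{\Lambda(a)}=\big((1-\beta)^2-\beta^2q^2\big)^{-1/2}+O(\beta^2/d).$$
The same computation with one vector gives $Z_v=(1-\beta)^{-1/2}+O(\beta^2/d)$. Since $n\beta^2\le d$,
$$\big(\mathbb E_0[\ell_v\ell_{v'}]\big)^n\le C(1-\bar\beta^2q^2)^{-n/2}. \tag{11}$$
If $\bar\beta^2\le\varepsilon/2$, the right side is at most $Ce^{(1-\varepsilon/2)dq^2/2}$. By (9), the likelihood ratio of the mixture $\bar P=\mathbb E_vP_v^{\otimes n}$ to $P_0^{\otimes n}$ has second moment at most a constant $C'$.

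Suppose that an estimator $\hat l$ satisfies $P_0^{\otimes n}(\hat l\ne l)\le1/(4C')$. Then $\bar P(\hat l\ne l)\le1/2$ by Cauchy–Schwarz. So $\hat l$ errs with probability at least $1/2$ on some $P_v$.

**The uniform model.** Let $P_0$ be uniform and $n\ge3d$, so that $\bar\beta^2\le1/3$ and $\beta<0.37$. Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. Then $P_v$ has zero field, width at most $\beta$ and coherence $d^{-1/2}$. With $s=v^\top x$, its signal strength is
$$\beta\,\frac{\mathbb E_0[s^2e^{\beta s^2/2}]}{\mathbb E_0[e^{\beta s^2/2}]}=(1+o(1))\,\bar\beta\qquad(d\to\infty).$$
This follows from the central limit theorem and Hoeffding's bound, uniformly in $\beta<0.37$.

Now $\Lambda(a)\le\|a\|_2^2/2\le\|\alpha\|_2^2$. So the right side of (10) again has expectation $O(\beta^2/d)$, and (11) holds. Let
$$\mathcal I(q)=\sum_{k\ge1}\frac{q^{2k}}{2k(2k-1)}$$
be the rate function of a random sign. Since $3^{k-1}\ge2k-1$, comparing power series gives
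$$-\tfrac n2\log(1-\bar\beta^2q^2)\le(1-\varepsilon/2)\,d\,\mathcal I(q).$$
Chernoff's bound gives $\mathbb P(d\,\mathcal I(q)\ge t)\le2e^{-t}$. The second moment is again bounded, and we conclude as before. ∎

## Appendix B. The Regularized Likelihood Estimator

We prove Proposition 3 in the notation of Nussbaum and Giesen (2019). There $x\in\{0,1\}^d$, the log-partition function is $a(\Theta)$, and $\Phi^n$ and $\Phi^\star$ are the empirical and population second-moment matrices. Their problem-specific constants include the norm $\|H^\star\|$ of the Hessian of $a$ at $\Theta^\star$, and the Lipschitz constant $l(r_0)$ of that Hessian on a ball of radius $r_0$. Both refer to the spectral norm.

Steps 1–3 of their proof are deterministic and establish the following. There are problem-specific constants $c',c''>0$ such that, under their three assumptions, both conclusions of their theorem hold whenever
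$$\lambda_n\le c'\xi\qquad\text{and}\qquad\|\Phi^n-\Phi^\star\|\le c''\xi\lambda_n. \tag{12}$$

For a unit vector $v$, the cumulant generating function of $(v^\top x)^2$ is $a(\Theta^\star+tvv^\top)-a(\Theta^\star)$. For $|t|\le r_0$, its second derivative is at most $b=\|H^\star\|+r_0l(r_0)$. By Chernoff's bound,
$$\mathbb P\big(|v^\top(\Phi^n-\Phi^\star)v|>s\big)\le2e^{-ns^2/(2b)}\qquad\text{for }s\le br_0.$$
Take $s=3\sqrt{bd/n}$, which is admissible for large $C_1$. A union bound over a $1/4$-net of the sphere with at most $9^d$ points gives $\|\Phi^n-\Phi^\star\|\le6\sqrt{bd/n}$ with probability at least $1-2e^{-d}$. Thus (12) holds with $C_2=6\sqrt b/c''$ and $C_1$ large enough. ∎
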